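# Few-Stage Disjunctive Testing for Arbitrary Priors: A Coding Theorem and the Order of the Adaptivity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—The set $X$ of active items among $n$ items has an arbitrary known distribution $P$. It must be identified without error, whatever it is, by noiseless pool tests arranged in stages. We prove that $O_\varepsilon(\log\log n)$ stages suffice to do this with $(1+\varepsilon)H(P)+O_\varepsilon(\mathbb E|X|+1)$ expected tests. This is within a constant factor of the best fully adaptive algorithm, and for some priors any constant factor requires $\Omega(\log\log n)$ stages. For every fixed $r$, we also determine up to constants the largest ratio, over all $P$, of the optimal $r$-stage cost to the optimal adaptive cost. It is $n$, $n^{1/2}$, $(\log n)^{3/2}$, and $\log n/\log\log n$ for $r=1,2,3,4$, and $(\log n)^{1/(r-3)}$ for $r\ge5$. We count tests and stages, not computation.

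**Index Terms**—Adaptivity gap, correlated priors, disjunctive testing, entropy, multistage algorithms, pool testing, random selection.

## I. Introduction

A pool test reports whether a chosen subset of items contains an active one. Since Dorfman's blood testing scheme [2], such tests have been arranged in stages, because a laboratory can run many of them at once but must wait for the results. A basic question is how many tests are lost by limiting the number of stages.

Berger and Levenshtein [1], continuing work of Knill [3], studied zero-error two-stage testing of items that are active independently with probability $p$. For $p=n^{-\beta}$, $0<\beta<1$, two stages come within a constant factor of the entropy. For $p=1/n$, they lose a factor of order $\log n/\log\log n$. Mézard and Toninelli [4] found the constant for $\beta<1/2$. If a vanishing error probability is allowed, three stages [5], and even two [6], asymptotically attain the entropy of a uniformly random set of known size $n^{1-\beta}$.

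The reconstruction problem and its entropy bound are stated in [1] for an arbitrary distribution, and here much less is known about stages. Adaptive algorithms whose cost is controlled by the entropy and the mean number of active items were given by Li *et al.* [7] for independent items and by Nikpey, Sarkar, and Saeedi Bidokhti [8] for general priors. In the combinatorial version, $X$ belongs to a given family $\mathcal F$ of sets of size at most $d$ [9]. There, Vorobyev [10] obtained $\log|\mathcal F|+2\sqrt{d\log|\mathcal F|}+O(d)$ adaptive tests. De Bonis [11], [12] gave multistage algorithms whose cost with $r$ stages carries a factor $d^{1/r}$, which is bounded only when $r$ is at least of order $\log d$.

We determine the worst-case value of adaptivity over all priors. About $\log\log n$ stages are always as good as unlimited adaptivity, up to a constant factor, however many items are active and however they are correlated. We show that this number is of the right order, and we find the order of the loss for each fixed number of stages.

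Several tools are borrowed. Estimating $|X|$ by random pools of geometrically varying density is standard; see [13]. Shrinking the difference between $X$ and a reference set underlies [12], and the bound that we use for it is a weighted Occam argument [14]. Acting on a sample from the posterior goes back to Thompson [15]. Our lower bounds combine the covering argument of [1], [3] with sparse pseudorandom distributions [16] and a geometric ladder of budgets as in online bidding [17].

Section II fixes the notation, describes the main results, and gives the plan of the paper.

## II. Definitions and Main Results

Let $N_n=\{1,\dots,n\}$, $n\ge4$. Logarithms are binary unless written $\ln$, and $L=\log n$. A pool $Q\subseteq N_n$ is *positive* if it meets the active set $X$, and *negative* otherwise.

An *$r$-stage algorithm* tests $r$ lists of pools, possibly empty, each chosen from the results of the earlier lists. The sequence of all results is the *syndrome* of $X$, and its length is $T=T(X)$. We require distinct subsets of $N_n$ to have distinct syndromes. For an everywhere positive prior, such as a Bernoulli scheme, this is the requirement of [1].

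Let $E_r(P)$ be the minimum of $\mathbb E_PT$ over $r$-stage algorithms, and let $E_\infty(P)$ be the minimum with no limit on stages. A *randomized* algorithm is a random choice of such an algorithm, so it never errs. For a given $P$, its random choices can be fixed without increasing the expected cost.

**Lemma 1:** For an $r$-stage algorithm, let $\overline X$ be the set of items that lie in no negative pool of the first $r-1$ stages. Then $T(X)\ge|\overline X|\ge|X|$.

*Proof:* For any set $Y$ and $i\in Y$, the first test on which $Y$ and $Y\setminus\{i\}$ differ contains $i$ and no other item of $Y$. Hence $T(Y)\ge|Y|$. The sets $X\subseteq\overline X$ give the same results in the first $r-1$ stages, so they are given the same last stage. Thus $T(X)=T(\overline X)$. ∎

Write $\kappa(P)=\mathbb E_P|X|$ and $B(P)=H(P)+\kappa(P)+1$, where $H$ is the entropy. Syndromes form a prefix code, so $E_\infty(P)\ge H(P)$. Together with Lemma 1 and $T\ge1$, this gives
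$$E_\infty(P)\ge B(P)/3. \tag{1}$$
Our object of study is the *adaptivity gap*
$$\rho_r(n)=\sup_P\,E_r(P)/E_\infty(P).$$

The first main result is that, for every $\varepsilon>0$ and every $P$,
$$E_r(P)\le(1+\varepsilon)H(P)+c_\varepsilon(\kappa(P)+1)\qquad\text{if } r\ge c_\varepsilon\log\log n, \tag{2}$$
while $\rho_r(n)=O(1)$ forces $r=\Omega(\log\log n)$. The second is that, for fixed $r$, the gap $\rho_r(n)$ has the order of
$$G_1=n,\quad G_2=\sqrt n,\quad G_3=L^{3/2},\quad G_4=\frac{L}{\log L},\quad G_r=L^{1/(r-3)}\ \ (r\ge5). \tag{3}$$

We also consider the class $\mathcal P_\lambda$ of priors supported on sets with $\lambda/2\le|X|\le2\lambda$, where throughout $n^{1/4}\le\lambda\le n^{1/2}$. Within this class, the gap has order $L^{1/(r-1)}$ for fixed $r\ge2$. Thus, for $r\ge5$, not knowing the order of $|X|$ costs exactly two stages.

The algorithms are constructed in Section III. Bounds valid for all algorithms are proved in Section IV, and Section V combines the two.

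## III. Upper Bounds to the Expected Number of Tests

In this section $X$ is fixed, and probabilities refer to the random choices of the algorithm. Put $k=|X|$, $\ell(Y)=\log(1/P(Y))$, and $\ell=\ell(X)$. Averaging $P$ with the uniform distribution increases $\ell$ by at most $1$, so we assume that $P$ is everywhere positive. Each algorithm tests $N_n$ in its first stage and stops if the result is negative. Afterwards we may assume $k\ge1$.

The first lemma replaces $\log n$ by a quantity that is $O(\ell+k+1)$.

**Lemma 2:** Let $u_0\ge2$ be an integer. One can find an integer $u$ and a set $U\supseteq X$ with $|U|\le2^u$ such that
$$u_0\le u\le\max\{u_0,\ 2\min(L,\ell+k)\}.$$
This takes either $O(\log L)$ tests in one stage, or $O(\log u)$ tests made one at a time.

*Proof:* Order the items by decreasing $\pi_i=\sum_{Y\ni i}P(Y)/|Y|$. Since $\sum_i\pi_i\le1$, an item $i\in X$ has position at most $1/\pi_i\le k2^\ell\le2^{k+\ell}$. For $u=u_0,2u_0,4u_0,\dots$, test the complement of the first $\min(n,2^u)$ items, up to the first $u$ with $2^u\ge n$. Take the least $u$ with a negative result. ∎

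For real $d>0$, a *$d$-pool in $V$* contains each item of $V$ independently with probability $1-2^{-1/d}$. If $v=|X\cap V|$, it is negative with probability $2^{-v/d}$. Different random pools are always independent. We use $1-2^{-x}\le x$ for $x\ge0$, and $1-2^{-x}\ge x/2$ for $0\le x\le1$.

A *vote of size $g$ at scale $d$* consists of $g$ such pools, and it *passes* if at least half of them are negative. A union bound over subsets of the pools gives
$$\Pr(\text{pass})\le2^{-gv/(4d)}\ \text{ if } d\le v/4,\qquad \Pr(\text{fail})\le(4v/d)^{g/2}. \tag{4}$$

**Lemma 3:** Let $s\ge2$, $g\ge6$, and $v=|X\cap V|\ge1$. Hold votes of size $g$ at the scales $1,s,s^2,\dots$, up to the first scale that is at least $|V|$, and count the last vote as passing. The least passing scale $K$ satisfies, for $F\ge4$,
$$\Pr(K\le v/F)\le2^{1-gF/4},\qquad \Pr(K>16sv)\le2^{-g},\qquad \mathbb EK^2=O(s^4v^2).$$

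*Proof:* By (4), the first probability is at most $\sum_{i\ge0}2^{-2^igF/4}\le2^{1-gF/4}$. Let $d_0\le16sv$ be the least power of $s$ that is at least $16v$. Then $\Pr(K>d_0s^i)\le2^{-g}s^{-3i}$ for $i\ge0$, which gives the other two claims. ∎

**Lemma 4:** Let $|V|\le2^u$, $u\ge1$, and $v=|X\cap V|$.

(a) If $d\ge\max(v,1)$, then after $\lceil4du\rceil$ $d$-pools in $V$, on average at most one inactive item of $V$ lies in no negative pool.

(b) Without knowledge of $v$, the set $X\cap V$ can be found in three stages with $O(u^{3/2}(v+1))$ expected tests.

*Proof:* (a) A given pool is negative and contains a given inactive item with probability at least $1/(4d)$. The item therefore avoids all negative pools with probability at most $e^{-u}$.

(b) In the first stage, test $V$ and hold the votes of Lemma 3 with $s=2$ and $g=6\lceil\sqrt u\,\rceil$. Stop if $V$ is negative. Otherwise put $d=4\sqrt u\,K$, so that $\mathbb Ed=O(\sqrt u\,v)$ and $\Pr(d<v)\le2^{1-6u}$. In the second stage, test the pools of (a). In the third, test individually every item of $V$ that lies in no negative pool. ∎

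We can now prove the coding theorem. Random pools of the right density give almost one bit each, unless the posterior is concentrated on sets that overlap $X$ substantially. The algorithm can see when they fail to do so, and in that case a posterior sample exposes a fixed fraction of the remaining active items.

**Theorem 1:** For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. For every $n$ and $P$ there is a randomized algorithm with at most $c_\varepsilon\log\log n$ stages such that, for every $X$,
$$\mathbb E\,T(X)\le(1+\varepsilon)\log\frac1{P(X)}+c_\varepsilon(|X|+1).$$

*Proof:* It is enough to take $\varepsilon\le1/100$ and obtain the factor $1+O(\varepsilon)$. Let $u_0$ be sufficiently large in terms of $\varepsilon$.

*The algorithm.* Find $u$ and $U$ by Lemma 2, one test at a time. Next find $K$ by Lemma 3 with $V=U$, $s=2$, and $g=\lceil\log^2u\rceil$. For this, examine the scales $2^j$ in successive batches, up to $j=1,2,4,8,\dots$, and stop at the first batch that contains a passing vote. This takes $O(\log u)$ stages and at most $g(2\log K+2)$ tests.

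Put
$$m_0=(K+u)/\sqrt u,\qquad D=\lceil4\varepsilon^{-1}\ln u\rceil,$$
and let $R=O_\varepsilon(\log u)$ be the least integer with $(1+\varepsilon)^{R-D}2^{-D}\ge u^3$.

The algorithm maintains a set $C$ of individually tested items, initially empty, and a real number $m$, initially $m_0$. Let $W$ denote the $P$-probability of the sets that agree with all results so far. The *posterior* is $P$ conditioned on these sets. Perform $R$ rounds, each with the following three stages.

1. Test $U\setminus C$, and stop if it is negative. At the same time, for each $d=(1+\varepsilon)^j$ with $0\le j\le\lceil\log_{1+\varepsilon}4K\rceil$, test $g$ $d$-pools in $U\setminus C$. Select the $d$ whose fraction of negative results is closest to $1/2$.
2. Test $\lceil m\rceil$ new $d$-pools in $U\setminus C$. Call the round *productive* if this stage multiplies $W$ by at most $2^{-(1-17\varepsilon)m}$. In that case, replace $m$ by $(1+\varepsilon)m$.
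3. If the round is unproductive, replace $m$ by $\max(m/2,m_0)$ and draw $Y$ from the posterior. If $|Y\setminus C|\le d\log(1/\varepsilon)$, test the items of $Y\setminus C$ individually and add them to $C$.

After the last round, test $U\setminus C$. If it is positive, apply Lemma 4(b) to it. The algorithm is always correct, and it has $O_\varepsilon(\log u)=O_\varepsilon(\log\log n)$ stages.

*Cost of Steps 1 and 2.* Let $\Sigma_+$ and $\Sigma_-$ be the sums of the values of $m$ used in productive and unproductive rounds. Since $W$ never increases and $W\ge P(X)$,
$$(1-17\varepsilon)\Sigma_+\le\ell. \tag{5}$$
The total increase of $m$ is $\varepsilon\Sigma_+$. Each unproductive round decreases $m$ by at least $m/2-m_0$, and $m$ never falls below its initial value. Hence $\Sigma_-\le2\varepsilon\Sigma_++2Rm_0$, and Step 2 costs at most $(1+O(\varepsilon))\ell+3Rm_0$ in total.

Step 1 and the preliminary searches cost $O_\varepsilon((1+\log K)\log^3u)$. For large $u_0$, this quantity and $3Rm_0$ together are at most $\varepsilon u+O(K)$. Since $u\le u_0+2(\ell+k)$ and $\mathbb EK=O(k)$, all these tests fit within the claimed bound.

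*A good event.* Except with probability $3\cdot2^{-g}$, we have $k/4<K\le32k$. Assume this, and consider a round with $v=|X\setminus C|\ge1$.

Step 1 examines $O_\varepsilon(u)$ scales. By Hoeffding's inequality, all observed fractions are within $\varepsilon$ of their means, except with probability $O_\varepsilon(u\,e^{-2\varepsilon^2g})$. One of the scales lies in $[v,(1+\varepsilon)v]$, and its mean is within $\varepsilon$ of $1/2$. The selected $d$ therefore satisfies
$$|x-\tfrac12|\le3\varepsilon,\qquad\text{where } x=2^{-v/d}.$$
In particular, $d\ge v/2$.

Call a set $Y\subseteq U$ *near* if $|(X\cap Y)\setminus C|\ge\varepsilon d$ and $|Y\setminus C|\le d\log(1/\varepsilon)$. Put $y=2^{-|Y\setminus C|/d}$ and $z=2^{|(X\cap Y)\setminus C|/d}$. A $d$-pool in $U\setminus C$ gives the same result for $X$ and $Y$ with probability
$$1-x-y+2xyz=\tfrac12+2(x-\tfrac12)(y-\tfrac12)+2xy(z-1).$$
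The middle term is at most $3\varepsilon$. If $Y$ is not near, then $z-1\le\varepsilon$ or $y\le\varepsilon$. As $xz\le1$, the last term is at most $2\varepsilon$ in either case. The probability of agreement is then at most $\frac12+5\varepsilon\le2^{-(1-15\varepsilon)}$.

Let $W$ have its value just before Step 2. By Markov's inequality, the sets that are not near and survive Step 2 have total probability at most $2^{-(1-16\varepsilon)m}W$, except with probability $2^{-\varepsilon m}$. When this bound holds and the round is unproductive, these sets have posterior probability at most $2^{-\varepsilon m}$.

Recall that $m\ge\sqrt u$, and sum the exceptional probabilities over the rounds. With probability at least $1-u^{-4}$, we obtain the following *good event*: $k/4<K\le32k$, and in every unproductive round $d\ge v/2$ and the sample $Y$ is near.

*The remaining tests.* On the good event, an unproductive round finds at least $\varepsilon d\ge\varepsilon v/2$ new active items with at most $d\log(1/\varepsilon)$ tests. Step 3 thus costs at most $k\varepsilon^{-1}\log(1/\varepsilon)$ in total.

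Suppose that all $R$ rounds are completed and $v\ge1$ active items remain outside $C$. If at least $D$ rounds were unproductive, then $v\le k/u^2$. Otherwise the final $m$ is at least $u^3m_0$, so some productive round began with $m\ge u^3m_0/(1+\varepsilon)$. Then (5) gives
$$\ell\ge u^3m_0/2\ge u^{5/2}k/8.$$
In both cases $u^{3/2}v\le(k+8\ell)/\sqrt u$. For large $u_0$, the final use of Lemma 4(b) therefore costs at most $\varepsilon(k+\ell)$ on average.

Outside the good event, Step 3 costs $O_\varepsilon(K\log u)$, and the final use of Lemma 4(b) costs $O(u^{3/2}k)$ on average. By the Cauchy–Schwarz inequality and $\mathbb EK^2=O(k^2)$, these contribute $O_\varepsilon(k)$ to the expectation. ∎

With a fixed number of stages, each stage must make much more progress. The next lemma provides it, together with an error bound that the algorithm can compute.

**Lemma 5:** Let $X,C\subseteq U$ and $|X\setminus C|\le d$, where $d>0$. Test $m\ge1$ $d$-pools in $U\setminus C$. Let $Y$ be a most probable subset of $U$ that agrees with these results and has $|Y\setminus C|\le d$. Then $\ell(Y)\le\ell$ and, with probability at least $1-2^{-2u}$,
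$$|X\setminus(C\cup Y)|\le d':=4d(\ell(Y)+2u)/m.$$

*Proof:* The set $X$ is a candidate, so $\ell(Y)\le\ell$. Fix any $Y'$ with $|Y'\setminus C|\le d$, and put $a=|X\setminus(C\cup Y')|\le d$. A pool misses $Y'$ and meets $X$ with probability at least $\frac12(1-2^{-a/d})\ge a/(4d)$. Thus $Y'$ agrees with all results with probability at most $2^{-ma/(4d)}$. If $a>4d(\ell(Y')+2u)/m$, this is less than $P(Y')2^{-2u}$. Sum over $Y'$. ∎

**Theorem 2:** Fix $r\ge2$, and let $P$ be arbitrary.

(a) Given $\lambda$, there is a randomized $r$-stage algorithm with $\mathbb ET(X)=O_r(L^{1/(r-1)}(\ell+k))$ whenever $\lambda/2\le k\le2\lambda$.

(b) There is a randomized $r$-stage algorithm with $\mathbb ET(X)=O_r(G_r(\ell+k+1))$ for every $X$.

*Proof:* We may assume that $n$ is large. In (b) for $r=2$, test $\lceil\sqrt n\,\rceil$ disjoint groups of nearly equal size, and then the members of the positive groups. For $r=3$, use Lemma 4(b). The other cases share the following scheme, with a parameter $G$.

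The algorithm keeps a triple $(C,d,b)$ with $b\ge u$, which we call *valid* if $|X\setminus C|\le d$. A *refinement* applies Lemma 5 and passes to $(C\cup Y,d',b')$, where $b'=\max(b,\ell(Y))$. If no candidate exists, take $Y=\emptyset$. We have $d'\le12db'/m$. In a *standard* refinement $m=\lceil Gb\rceil$, so
$$\frac{d'}{b'}\le\frac{12}G\cdot\frac db. \tag{6}$$
A refinement increases $|C|$ by at most $d$. It preserves validity except with probability $2^{-2u}$, and from a valid triple it gives $b'\le\max(b,\ell)$.

Stage $r-1$ applies Lemma 4(a) to $U\setminus C$ with parameter $d+1$. Stage $r$ tests individually every item of $U$ that lies in no negative pool, so the algorithm is always correct. From a valid triple, these two stages cost $O((d+1)u+|C|+k)$ on average.

Once $U$ is known, any stage that would have more than $2^u$ tests is replaced by individual testing of $U$, after which the algorithm stops. This never increases the cost. It ensures that an exceptional event of probability $q$ contributes at most $r2^uq$ to the expected cost of these stages.

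(a) Take $G=L^{1/(r-1)}$, $U=N_n$, and $u=\lceil L\rceil$. Start from $(\emptyset,2\lambda,2\lambda)$ and perform $r-2$ standard refinements. If validity is preserved, then $b=O(\ell+k)$ throughout, and by (6) the final $d$ is $O_r(b/G^{r-2})$. Every stage therefore costs $O_r(G(\ell+k))$ on average.

(b) Let $r\ge4$ and $G=G_r$, and note that $\log L=O_r(G)$. The first stage finds $u$ and $U$ by Lemma 2 with $u_0=2$. We obtain an estimate $K_0$ from Lemma 3 with $g=6$ in one of two ways.

- If $r\ge5$, use the second stage, with $V=U$ and $s=2$. This takes $O(u)$ tests.
- If $r=4$, use the first stage, with $V=N_n$ and $s=L^{1/10}$. This takes $O(L/\log L)$ tests.

Put $K=K_0/s^2$ and $\Lambda=\max(1,32k/K)^2$. Lemma 3 gives
$$\mathbb EK=O(k),\qquad\mathbb E\Lambda=O(s^4),\qquad\Pr(K_0\le k/(2u))\le2^{1-3u}.$$

The next stage both checks the estimate and performs the first refinement. For each of the $O(\log L)$ scales $\delta=2^iK$, $0\le i\le\lceil\log(32us^2)\rceil$, hold a vote of size $3u$ at scale $\delta$ in $U$. Also test a separate block of $\lceil GK^2/\delta\rceil$ $4\delta$-pools in $U$. The stage has $O(u\log L+GK)$ tests.

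Select the least passing $\delta$, or the largest $\delta$ if no vote passes. If $K_0>k/(2u)$, the largest scale exceeds $16k$. Hence, by (4),
$$k/4<\delta\le\max(K,32k)$$
except with probability $O(2^{-3u}\log L)$. The triple $(\emptyset,4\delta,u)$ is then valid. Refine it using the block belonging to $\delta$, which is independent of the votes. The new triple satisfies
$$d/b\le48\,\delta^2/(GK^2)\le48\Lambda/G.$$

Use all further stages up to stage $r-2$ for standard refinements. The total number of refinements is $h=r-4$ if $r\ge5$, and $h=1$ if $r=4$.

The exceptional events contribute $O_r(\log L)$ to the expected cost. Outside them, $b\le\ell+u$ and $|C|=O_r(K+k+\Lambda(\ell+u))$. By (6), the final $d$ is $O_r(\Lambda(\ell+u)/G^h)$. Since $u\le2L$, the expected total cost is
$$O_r\Big(G(k+\ell+u)+s^4(1+L/G^h)(\ell+u)\Big).$$
For $r\ge5$, we have $s=2$ and $L/G^h=G$. For $r=4$, we have $s^4L/G=L^{2/5}\log L=O(G)$. Finally, $u=O(\ell+k+1)$. ∎

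## IV. Universal Bounds to the Expected Number of Tests

In this section algorithms are deterministic and $n$ is large. Let $\mu_\lambda$ be the Bernoulli scheme with $p=\lambda/n$. All estimates are uniform in $n^{1/4}\le\lambda\le n^{1/2}$.

Let $M_t$ be the number of tests in the first $t$ stages, so that $M_0=0$ and $M_r=T$. The value $M_t$ is determined by the results of the first $t-1$ stages. In particular, $M_1$ is a constant.

We begin with a form of the covering argument of [1], [3].

**Lemma 6:** For every $r$-stage algorithm, $\theta\ge0$, and $0<\sigma\le n$,
$$\mu_\lambda(M_{r-1}\le\theta,\ T\le\sigma)\le2^\theta(\sigma/n)^{\lambda/2}+e^{-\lambda/8}.$$
In particular,
$$\mu_\lambda(M_{r-1}\le\lambda L/20,\ T\le n^{4/5})\le1/n. \tag{7}$$

*Proof:* The possible result sequences of the first $r-1$ stages form a prefix code, so at most $2^\theta$ of them have length at most $\theta$. By Lemma 1, the event in question places $X$ inside one of at most $2^\theta$ fixed sets of size at most $\sigma$. Given $|X|=i$, the probability of lying in one such set is at most $(\sigma/n)^i$. By Chernoff's bound, $\mu_\lambda(|X|<\lambda/2)\le e^{-\lambda/8}$. ∎

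Next we construct priors of small entropy that cannot be told from a Bernoulli scheme with few tests.

**Lemma 7:** For $\lambda\le\theta\le n$, there is $\nu_{\lambda,\theta}\in\mathcal P_\lambda$ with $H(\nu_{\lambda,\theta})\le6\theta$ and the following property. For every algorithm, every event determined by the first $\lfloor\theta\rfloor$ results has probabilities under $\nu_{\lambda,\theta}$ and $\mu_\lambda$ that differ by at most $n^{-2}$. (If the syndrome is shorter, all of it is used.)

*Proof:* Let $\mu'$ be $\mu_\lambda$ conditioned on $\lambda/2\le|X|\le2\lambda$. Its total variation distance from $\mu_\lambda$ is at most $2e^{-\lambda/8}$. Let $\nu$ be the empirical distribution of $2^{\lceil5\theta\rceil}$ independent samples from $\mu'$. Then $H(\nu)\le6\theta$.

There are at most $2^{2n^2}$ events of the form "these pools, at most $\theta$ in number, give these results." By Hoeffding's inequality, $\nu$ and $\mu'$ differ on any one of them by more than $2^{-2\theta}$ with probability at most $2\exp(-2^{\theta+1})$. As $\theta\ge n^{1/4}$, some choice of the samples avoids all these deviations.

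An event in the statement is a disjoint union of at most $2^\theta$ such events. The total error is at most $2^{-\theta}+2e^{-\lambda/8}\le n^{-2}$. ∎

Define $T_\theta=\min(M_t,n)$, where $t$ is the first stage with $M_t>\theta$, and put $T_\theta=0$ if there is no such stage. The algorithm commits itself to stage $t$ after seeing at most $\lfloor\theta\rfloor$ results, so these results determine $T_\theta$. Since $T\ge T_\theta$, Lemma 7 yields
$$\mathbb E_{\nu_{\lambda,\theta}}T\ge\mathbb E_{\mu_\lambda}T_\theta-1. \tag{8}$$
We shall mix the priors $\nu_{\lambda,\theta}$. Recall that the entropy of a mixture is at most the mean entropy of its components plus the entropy of its weights.

**Theorem 3:** There is an absolute constant $c>0$ such that, for large $n$ and every $\lambda$, some $P\in\mathcal P_\lambda$ satisfies
$$E_r(P)\ge c\,\frac{2^y}{y}\,B(P),\qquad y=\frac{\log\log n}{r},$$
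for all $1\le r\le\log\log n$.

*Proof:* Put $J=\lfloor\log(L/20)\rfloor$ and $\theta_j=2^j\lambda$ for $0\le j\le J$. Let $P$ mix the $\nu_{\lambda,\theta_j}$ with weights $w_j$ proportional to $2^{-j}$. Then $2^{-j-1}\le w_j\le2^{-j}$ and $B(P)=O(\lambda(J+1))$.

By (7), $T>\theta_J$ with $\mu_\lambda$-probability at least $1-1/n$. On this event, let $a_t$ be the number of indices $j$ with $M_{t-1}\le\theta_j<M_t$. Then $\sum_ta_t=J+1$. If $a_t\ge1$ and $j$ is the least such index, then
$$w_jT_{\theta_j}\ge w_j\theta_{j+a_t-1}\ge\lambda2^{a_t}/4.$$
By convexity, with $x=(J+1)/r$,
$$\sum_jw_jT_{\theta_j}\ge\frac\lambda4\sum_{t=1}^r(2^{a_t}-1)\ge\frac\lambda4\,(J+1)\,\frac{2^x-1}{x}.$$
Here $y-5\le x\le y$. For $y>6$ the theorem follows from (8), and for $y\le6$ it follows from (1). ∎

For a fixed number of stages we use a coarser ladder of budgets.

**Lemma 8:** Fix $r$ and $0\le t\le r-1$, and put $h=r-1-t$. Let $2\le\Gamma\le L$, $\Gamma^h\le L/20$, and $\theta_j=\lambda\Gamma^j$. Every $r$-stage algorithm satisfies
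$$\sum_{j=0}^h\Gamma^{-j}\,\mathbb E_{\nu_{\lambda,\theta_j}}T\ge\Gamma\lambda\big(\mu_\lambda(M_t\le\lambda)-o(1)\big).$$

*Proof:* Note that $\theta_{h+1}<n^{4/5}$. Suppose that $M_t\le\theta_0$ and $T_{\theta_j}<\theta_{j+1}$ for all $j\le h$. If $M_{t+j}\le\theta_j$, then either $M_{t+j+1}\le\theta_j$ or $M_{t+j+1}=T_{\theta_j}<\theta_{j+1}$. By induction, $M_{r-1}\le\theta_h\le\lambda L/20$ and $T\le\theta_{h+1}$. This has probability at most $1/n$ by (7).

Therefore $\sum_j\Gamma^{-j}T_{\theta_j}\ge\Gamma\lambda$ with probability at least $\mu_\lambda(M_t\le\lambda)-1/n$. Now apply (8). ∎

**Theorem 4:** Fix $r\ge2$, and let $n$ be large.

(a) For every $\lambda$, some $P\in\mathcal P_\lambda$ has $E_r(P)=\Omega_r(L^{1/(r-1)}B(P))$.

(b) Some $P$ has $B(P)=O_r(1)$ and $E_r(P)=\Omega_r(G_r)$.

*Proof:* (a) Take $\Gamma=(L/20)^{1/(r-1)}$. Mix the $\nu_{\lambda,\lambda\Gamma^j}$, $0\le j\le r-1$, with weights proportional to $\Gamma^{-j}$. Then $B(P)=O_r(\lambda)$, and Lemma 8 with $t=0$ gives $E_r(P)\ge(\frac12-o(1))\Gamma\lambda$.

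(b) Each prior below has at most $n$ listed components, of total weight at most $n^{-1/5}$. The remaining mass is placed on the empty set. The entropy of the weights is $o(1)$, so $B(P)=O_r(1)$ follows from Lemma 7 and $H(\mu_\lambda)\le\lambda L$.

*Case $r=2$.* Let $\lambda=\sqrt n$, and give $\nu_{\lambda,\lambda}$ weight $1/\lambda$. If $M_1>\lambda$, the cost exceeds $\sqrt n$. Otherwise, Lemma 6 with $\theta=\lambda$ and $\sigma=n/8$ shows that $T_\lambda\ge n/8$ with $\mu_\lambda$-probability $1-o(1)$. By (8), the cost is at least $(\frac18-o(1))\sqrt n$.

*Case $r\ge4$.* Put $\Gamma=G_r/20$ and $h=r-3$, so that $\Gamma^h\le L/20$. Let
$$\lambda_i=n^{1/4}\Gamma^i,\qquad0\le i\le I=\lfloor L/(4\log\Gamma)\rfloor.$$
Then $I\ge L/(5\log L)\ge4\Gamma$. For $0\le i\le I$ and $0\le j\le h$, give $\nu_{\lambda_i,\lambda_i\Gamma^j}$ weight $1/(I\lambda_i\Gamma^j)$.

Suppose that an algorithm has expected cost at most $\Gamma/4$. Then $M_1\le\Gamma/4$. The event $A_i=\{M_2>\lambda_i\}$ depends only on the first-stage results. Markov's inequality under $\nu_{\lambda_{i-1},\lambda_{i-1}}$, followed by Lemma 7, gives
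$$\frac1I\sum_{i=1}^I\mu_{\lambda_{i-1}}(A_i)\le\frac{\mathbb E_PT}{\Gamma}+o(1)\le\frac14+o(1).$$

Couple sets $X_i$ with laws $\mu_{\lambda_i}$ so that $X_0\subseteq X_1\subseteq\dots\subseteq X_I$. Along this chain, each first-stage result changes at most once. Hence
$$\sum_{i=1}^I\big|\mu_{\lambda_i}(A_i)-\mu_{\lambda_{i-1}}(A_i)\big|\le M_1\le I/16.$$
The average of $\mu_{\lambda_i}(M_2\le\lambda_i)$ over $1\le i\le I$ is therefore at least $11/16-o(1)$. Apply Lemma 8 with $t=2$ to each $\lambda_i$, divide by $I\lambda_i$, and sum. This gives $\mathbb E_PT\ge(11/16-o(1))\Gamma$, a contradiction.

*Case $r=3$.* Let $\lambda_i=2^in^{1/4}$ for $0\le i\le I=\lfloor L/4\rfloor$. Give $\nu_{\lambda_i,\lambda_i}$ weight $1/(I\lambda_i)$, and give $\mu_{\lambda_i}$ weight $1/(I\lambda_iL)$. Let $F=2^f$ be the power of two in $[\sqrt L,2\sqrt L)$.

Suppose that an algorithm has expected cost at most $\eta L^{3/2}$, where $\eta=1/1600$. Then $M_1\le\eta L^{3/2}$. Choose $i$ uniformly from $0,\dots,I-f$, a set of at least $L/5$ indices, and then draw $X$ from $\mu_{\lambda_i}$. As in the preceding case, Markov's inequality and Lemma 7 give
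$$\Pr(M_2>F\lambda_iL/20)\le25\eta+o(1)<1/4. \tag{9}$$

Let $V$ be the union of the negative first-stage pools. For a pool $Q$, put $x_i=\lambda_i|Q|/n$. Given $i$, this pool contributes at most $x_ie^{-x_i}$ to the mean of $\lambda_i|V|/n$. Since $xe^{-x}\le2\int_{x/2}^xe^{-t}\,dt$, we have $\sum_ix_ie^{-x_i}\le2$. Thus the mean of $\lambda_i|V|/n$ is at most $10M_1/L\le10\eta\sqrt L$, and
$$\Pr\big(\lambda_i|V|/n>40\eta\sqrt L\big)\le1/4. \tag{10}$$

Fix $i$ for which, with probability at least $1/2$, neither the event in (9) nor the event in (10) occurs. Put $\lambda'=F\lambda_i=\lambda_{i+f}$. A sample from $\mu_{\lambda'}$ is obtained by adding each item to $X$ independently with a suitable probability $q\le\lambda'/n$. The first-stage results do not change if no item of $V$ is added. When the event in (10) does not occur, this has probability
$$(1-q)^{|V|}\ge2^{-2q|V|}\ge2^{-160\eta L}=n^{-1/10}.$$
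Consequently $\mu_{\lambda'}(M_2\le\lambda'L/20)\ge n^{-1/10}/2$. By (7), $\mu_{\lambda'}(T>n^{4/5})\ge n^{-1/10}/3$. The component $\mu_{\lambda'}$ alone therefore contributes at least
$$\frac{n^{7/10}}{3I\lambda'L}\ge\frac{n^{1/5}}{L^2}$$
to the expected cost, a contradiction. ∎

## V. Asymptotic Behavior of the Adaptivity Gap

Averaging Theorem 1 over $X$ proves (2). Together with (1), it gives the following statement. Its part concerning $E_\infty$ agrees with the adaptive bound of [8].

**Corollary 1:** Uniformly in $P$, $E_\infty(P)=\Theta(B(P))$. If a sequence of priors satisfies $\kappa(P)+1=o(H(P))$ and $r/\log\log n\to\infty$, then $E_r(P)\sim E_\infty(P)\sim H(P)$.

**Theorem 5:** Let $n\to\infty$.

(a) For $r=r(n)$, the gap $\rho_r(n)$ is bounded if $r\ge c\log\log n$ for some constant $c$ that is sufficiently large. It tends to infinity if $r=o(\log\log n)$, even when only priors in $\mathcal P_\lambda$ are admitted.

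(b) For each fixed $r\ge1$, $\rho_r(n)=\Theta(G_r)$, with $G_r$ given by (3).

(c) For each fixed $r\ge2$, uniformly in $n^{1/4}\le\lambda\le n^{1/2}$,
$$\sup_{P\in\mathcal P_\lambda}E_r(P)/E_\infty(P)=\Theta\big((\log n)^{1/(r-1)}\big).$$

*Proof:* By Corollary 1, we may replace $E_\infty(P)$ by $B(P)$. Part (a) follows from Theorems 1 and 3. For $r\ge2$, parts (b) and (c) follow from Theorem 2, averaged over $X$, and Theorem 4. For $r=1$, Lemma 1 gives $E_1(P)=n$, while the point mass at the empty set has $E_\infty(P)=1$. ∎

The orders in (b) are unchanged if only everywhere positive priors are admitted. Indeed, mixing in the uniform distribution with weight $n^{-2}$ changes $B(P)$ by $O(1)$ and reduces $E_r(P)$ by at most a factor of two.

Since Theorem 1 holds for each $X$ separately, it tolerates an incorrect prior. If $X$ actually has distribution $P'$, the expected cost is at most
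$$(1+\varepsilon)\big(H(P')+D(P'\Vert P)\big)+c_\varepsilon(\kappa(P')+1),$$
where $D(\cdot\Vert\cdot)$ is the relative entropy. If $P$ is uniform on a family $\mathcal F$ of sets of size at most $d$, every member of $\mathcal F$ is found with $(1+\varepsilon)\log|\mathcal F|+c_\varepsilon(d+1)$ expected tests. The bound $c_\varepsilon\log\log n$ on the number of stages does not depend on $d$.

Two questions remain open. We have not optimized the dependence on $\varepsilon$ in Theorem 1. Also, our algorithms evaluate, maximize, or sample from posterior distributions, and it would be useful to know for which priors the same bounds can be attained in polynomial time.

## References

[1] T. Berger and V. I. Levenshtein, "Asymptotic efficiency of two-stage disjunctive testing," *IEEE Trans. Inform. Theory*, vol. 48, no. 7, 2002.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

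[3] E. Knill, "Lower bounds for identifying subset members with subset queries," arXiv:math/9411219.

[4] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," arXiv:0706.3104.

[5] J. Scarlett, "Noisy adaptive group testing: Bounds and algorithms," arXiv:1803.05099.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287.

[7] T. Li, C. L. Chan, W. Huang, T. Kaced, and S. Jaggi, "Group testing with prior statistics," arXiv:1401.3667.

[8] H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with general correlation using hypergraphs," arXiv:2412.17751.

[9] M. Gonen, M. Langberg, and A. Sprintson, "Group testing on general set-systems," arXiv:2202.04988.

[10] I. Vorobyev, "Note on generalized group testing," arXiv:2211.04264.

[11] A. De Bonis, "Group testing in arbitrary hypergraphs and related combinatorial structures," arXiv:2307.09608.

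[12] A. De Bonis, "Improved bounds for group testing in arbitrary hypergraphs," preprint, 2024.

[13] P. Damaschke and A. Sheikh Muhammad, "Competitive group testing and learning hidden vertex covers with minimum adaptivity," *Discrete Math. Algorithms Appl.*, vol. 2, 2010.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Inform. Process. Lett.*, vol. 24, 1987.

[15] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, vol. 25, 1933.

[16] O. Goldreich and H. Krawczyk, "Sparse pseudorandom distributions," *Random Structures Algorithms*, vol. 3, 1992.

[17] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.
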